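\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}

\title{On minimality of recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Albertini and Sontag (1993) says that the input-output behavior of a continuous-time recurrent neural network determines its weights, up to permutations and sign changes of neurons. It assumes that all neurons receive the external input directly, through different weights, and so it excludes stacked networks and networks driven at a few nodes.

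Defourneau and Petreczky (CDC'19) asked how to characterize minimal networks in general, and whether any two with the same behavior are related by a transformation. They obtained sufficient conditions for minimality.

We answer both questions for all sigmoidal networks that take real-valued inputs and start at rest. Accessibility, equivalence and minimality are all decided by a signed version of the Weisfeiler--Leman algorithm, and the minimal network is unique and computable in polynomial time. The reason is that, from any initial state, the states reachable at a given time have non-empty interior in their affine hull. We prove this by adapting the linear independence argument of Bravo, Kozachinskiy and Rojas for graph neural networks with scalar features, and we extend it to neural ODEs given by tanh networks of any depth.
\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) are a standard model for systems that respond to a signal over time. In continuous time, a network with $n$ neurons is given by
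\begin{equation}
\label{rnn}
\dot x = -Dx+\sigma(Ax+Bu+b),\qquad y=Cx+\kappa,\qquad x(0)=\xi .
\end{equation}
Each neuron $i$ stores one real number $x_i$. It forms a weighted sum of the states of the neurons and of the external input $u$, applies an activation function $\sigma$ such as $\tanh$, and integrates the result, with a leak given by the diagonal matrix $D$. An observer chooses $u$ and sees only $y$. The network is \emph{at rest} if it stays at $\xi$ as long as the input is zero. The classical model $\dot x=\tanh(Ax+Bu)$, $x(0)=0$, is always at rest.

Which states can the input produce? When do two networks behave in the same way, and when is a network \emph{minimal}, in the sense that fewer neurons cannot reproduce its behavior? For linear systems, Kalman~\cite{kalman} answered these questions by rank computations, and showed that minimal systems are unique up to a linear change of coordinates.

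A parallel theory for RNNs was developed in the 1990s, under genericity assumptions. The standard one is:
\begin{equation}
\label{star}
\text{the rows of $B$ are non-zero, and no two of them are equal up to sign.}\tag{$*$}
\end{equation}
Under hypotheses of this kind, Albertini and Sontag characterized observability~\cite{as-obs} and proved that the behavior of an observable network determines its weights~\cite{as-form,as-unique}, and Albertini and Dai Pra studied accessibility~\cite{adp}. Sontag and Sussmann~\cite{ss} showed that \eqref{star} makes $\dot x=\tanh(Ax+Bu)$ completely controllable; see also~\cite{sq}.

Condition \eqref{star} fails as soon as one neuron has no direct connection to the input. What remains true without it? Defourneau and Petreczky~\cite{dp} list, among the main questions of realization theory for RNNs, how to characterize the minimal networks with a given behavior and whether they are related by some transformation. By embedding RNNs with finitely many input values into rational systems, they obtained sufficient conditions for minimality. Gonzalez et al.~\cite{gdhp} extended this approach to other recurrent neural ODEs. Both papers point out that the general theory of analytic systems gives no algorithms for checking minimality, deciding equivalence, or minimizing a system.

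In this paper, we remove \eqref{star} by means of the Weisfeiler--Leman (WL) algorithm~\cite{wl}, run on the neurons of the network. Neurons are first colored by their own parameters, including their input weights. Colors are then split repeatedly, according to the total weight that a neuron receives from each color. Opposite weights give the same color with opposite signs, and neurons that receive nothing stay uncolored. The final coloring is \emph{discrete} if every neuron has a color of its own. We call a network \emph{reduced} if its coloring is discrete and every neuron has a directed path to the output.

\paragraph{Key contributions.}
\begin{enumerate}
\item Our main result holds for the \emph{admissible} activation functions of Section~\ref{sec:prelim}, which include $\tanh$, the logistic function and $\arctan$. It makes no assumption on the weights.

\begin{theorem}
\label{thm_main}
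Consider networks \eqref{rnn} with a fixed admissible activation function.
\begin{enumerate}
\item[(a)] The states reachable at any time $t>0$ form a set with non-empty interior in an affine subspace, whose dimension is the number of colors.
\item[(b)] Two networks have the same input-output behavior if and only if they agree on the zero input and, when they are colored together, every color has the same signed total output weight in both.
\item[(c)] A reduced network is minimal, and its behavior determines $A,B,C,D$ among minimal networks, up to permutations and sign changes of neurons. A network at rest is minimal if and only if it is reduced.
\end{enumerate}
\end{theorem}

For networks at rest, this answers both parts of the question of~\cite{dp}, and gives polynomial-time algorithms for accessibility, equivalence and minimization. As in~\cite{as-form,as-unique}, inputs may take all real values. Condition \eqref{star} is a case where the coloring is discrete after a single round.

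\item In Section~\ref{sec:examples}, we deduce an exact criterion for local controllability. We also show that a network on a connected graph, stimulated and observed at one vertex, distinguishes exactly the same rooted graphs as the WL test. Two examples show that admissibility and the rest assumption cannot be omitted.
\end{enumerate}

\paragraph*{Our technique.}
We start from the proof by Bravo, Kozachinskiy and Rojas~\cite{bkr} that message-passing networks with one real number per node simulate the WL test, a result first obtained by Amir et al.~\cite{amir}. They maintain, round by round, that the features of different colors are linearly independent over $\mathbb{Q}$. The induction step uses one free weight $\gamma$: a non-trivial relation $\sum_i\lambda_i\sigma(\gamma x_i)=0$ is an analytic condition on $\gamma$ that cannot hold identically. Two graphs are then compared by applying this to their disjoint union.

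An RNN also passes messages between nodes holding one real number each. But its weights are fixed, so there is no $\gamma$ to choose. Moreover, we must exclude non-linear relations between the neurons as well as linear ones. We deal with both difficulties on the manifold swept out by the trajectories. The coefficients $\lambda_i$ are those of a normal vector to this manifold, and $\gamma$ is a displacement of the state, in a direction already known to be tangent everywhere. Linear independence then produces new tangent directions, one for each color of the next round. These could depend on the point. However, there are only finitely many colorings, and analyticity forces the new directions to be tangent everywhere. This allows the induction to continue.

\paragraph*{Extensions and related work.}
In Section~\ref{sec:deep}, we treat neural ODEs whose vector field is a tanh network of any depth. We obtain an accessibility test that contains both Kalman's rank condition and the WL algorithm. We also show that minimal systems at rest are unique up to an \emph{affine} change of state, where the general theory~\cite{sus77} gives uniqueness up to a diffeomorphism. For this, we need the independence of the neurons of a deep tanh network, which is essentially due to Vla\v{c}i\'c and B\"olcskei~\cite{vb}. We derive it from linear independence over $\mathbb{Q}$ and a theorem of Ax~\cite{ax}. For uses of transcendence in the study of graph neural networks, see~\cite{kb,kl}.

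One half of Theorem~\ref{thm_main}(a) is known: stable colorings give invariant subspaces of synchrony and anti-synchrony~\cite{sgp,ad,nss}, and hence obstruct controllability~\cite{rjme}. Our contribution is that nothing else obstructs accessibility, which is false for linear networks. The closest work in method is that of Cuneo and Eckmann~\cite{ce}. They obtain sufficient conditions for controlling networks of polynomial springs by refining sets of jointly controllable particles. Like them, we take Lie brackets with constant vector fields, a device familiar from polynomial control systems~\cite{jk}.

\section{Preliminaries}\label{sec:prelim}

We write $A_i$ for the $i$th row of a matrix $A$, and $\be_i$ for the $i$th standard basis vector. We repeatedly use that a non-zero analytic function on a connected analytic manifold has a nowhere dense zero set, and that on $\R$ this set is countable.

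\paragraph{Control systems.}
A \emph{system} is given by $\dot x=f(x,u)$, $y=Cx+\kappa$, $x(0)=\xi$, where $f\colon\R^n\times\R^m\to\R^n$ is analytic, and globally Lipschitz in $x$ for every $u$. Inputs are piecewise constant functions $[0,\infty)\to\R^m$. The \emph{free trajectory} $x^0\colon\R\to\R^n$ is the solution for $u=0$. It is analytic, and we put $y^0=Cx^0+\kappa$. The system is at rest if $x^0$ is constant.

Let $R_t$ be the set of values of $x(t)$ over all inputs. The system is \emph{accessible} if $R_t$ has non-empty interior in $\R^n$ for all $t>0$ (this is often called strong accessibility). Two systems with the same input and output spaces are \emph{equivalent} if their outputs coincide for every input. Their \emph{disjoint union} has state $(x,x')$, feeds the same input to both, and outputs $y-y'$.

The \emph{orbit} of a point under a family of complete vector fields is the set of points obtained from it by finitely many flows of these fields, forward or backward in time. We use the following classical result.

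\begin{theorem}[Nagano, Sussmann, Sussmann--Jurdjevic~\cite{nagano,sus73,sj}]
\label{orbit}
Let $M$ be the orbit of $z\in\R^N$ under a family of complete analytic vector fields. Then $M$ is a connected immersed analytic submanifold, whose tangent spaces are spanned by the fields of the family and their iterated Lie brackets. For every $t>0$, the points obtained from $z$ by forward flows of total duration at most $t$ form a set with non-empty interior in $M$.
\end{theorem}

\paragraph{RNNs.}
A \emph{network} is a system of the form \eqref{rnn}, where $D=\mathrm{diag}(d_1,\dots,d_n)$ and $\sigma$ acts on each coordinate. All parameters are arbitrary real numbers, and we allow $n=0$. The \emph{free preactivation} of neuron $i$ is the function
\[c_i(t)=A_ix^0(t)+b_i .\]
The \emph{visible} neurons form the smallest set that contains every $i$ with $C\be_i\neq0$, and contains $j$ whenever it contains some $i$ with $A_{ij}\ne0$. These are the neurons with a path to the output.

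At rest, $c$ and $y^0$ are constant, and $w=x-\xi$ satisfies
\[\dot w=-Dw+\sigma(Aw+Bu+c)-\sigma(c),\qquad y=y^0+Cw .\]
In algorithmic statements, a network at rest is given by $A,B,C,D,c,y^0$, with rational entries.

\paragraph{Signed Weisfeiler--Leman algorithm.}
A \emph{signed coloring} is a set of non-zero vectors in $\{-1,0,1\}^n$ with pairwise disjoint supports. These vectors are the \emph{colors}, and each of them matters only up to sign. A neuron outside all supports is \emph{silent}. The coloring is \emph{discrete} if it has $n$ colors.

We start with $P_0=\emptyset$. Given $P_k$, define the \emph{drive} of neuron $i$ as
\[g_i=\bigl(B_i,\ (A_iv)_{v\in P_k}\bigr),\]
and define $P_{k+1}$ by two rules:
\begin{itemize}
\item neuron $i$ is silent if and only if $g_i=0$;
\item two non-silent neurons $i,j$ lie in the support of the same color $v$ if and only if $d_i=d_j$ and $(g_i,c_i)=\varepsilon\,(g_j,c_j)$ for some $\varepsilon=\pm1$; in this case, $v_iv_j=\varepsilon$.
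\end{itemize}
The drive describes the linear function $(w,u)\mapsto A_iw+B_iu$ on $\spn P_k\times\R^m$. Hence $P_{k+1}$ depends only on $\spn P_k$. Enlarging this subspace can only split colors, keeping their signs, and give colors to silent neurons. By induction, $\spn P_k\subseteq\spn P_{k+1}$. A signed coloring is determined by its span, so $P_n=P_{n+1}$. We call $P=P_n$ the \emph{stable coloring}. The network is \emph{reduced} if $P$ is discrete and all neurons are visible.

\paragraph{Admissible activation functions.}
We call $\sigma\colon\R\to\R$ \emph{admissible} if it is bounded, Lipschitz and analytic, if $\sigma-\sigma(0)$ is odd, and if it has the \emph{independence property} of~\cite{sus92,asm}: for any distinct pairs $(\alpha_j,\beta_j)$ with $\alpha_j>0$, the functions
\[1,\quad\sigma(\alpha_1\gamma+\beta_1),\quad\dots,\quad\sigma(\alpha_r\gamma+\beta_r)\]
of $\gamma\in\R$ are linearly independent. The next fact is known from those papers; we recall a short argument.

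\begin{proposition}
The functions $\tanh\gamma$, $1/(1+e^{-\gamma})$ and $\arctan\gamma$ are admissible.
\end{proposition}
\begin{proof}
Only independence needs a proof. The Fourier transform $\varphi(\omega)$ of $\sigma'$ equals $\pi\omega/\sinh(\pi\omega/2)$, $\pi\omega/\sinh(\pi\omega)$ and $\pi e^{-|\omega|}$, respectively. In each case, $\varphi(\rho\omega)/\varphi(\omega)\to0$ as $\omega\to\infty$, for every $\rho>1$. Suppose that a non-empty sum $\sum_j\lambda_j\sigma(\alpha_j\gamma+\beta_j)$ with all $\lambda_j\neq0$ is constant. The Fourier transform of its derivative gives
\[\sum_j\lambda_je^{\mathrm{i}\omega\beta_j/\alpha_j}\varphi(\omega/\alpha_j)=0 .\]
Let $\alpha=\max_j\alpha_j$ and divide by $\varphi(\omega/\alpha)$. We find that $\sum_{j:\,\alpha_j=\alpha}\lambda_je^{\mathrm{i}\omega\beta_j/\alpha}$ tends to $0$. But its frequencies are distinct, so its mean square over $[0,\Omega]$ tends to $\sum_{j:\,\alpha_j=\alpha}\lambda_j^2>0$ as $\Omega\to\infty$, a contradiction.
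\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{theorem}[Precise form of Theorem~\ref{thm_main}]
\label{thm_main2}
Let $\N$ and $\N'$ be networks with the same admissible activation function and the same input and output spaces.
\begin{enumerate}
\item[(a)] Let $P$ be the stable coloring of $\N$. For every $t>0$, the set $R_t$ lies in $x^0(t)+\spn P$ and has non-empty interior there. In particular, $\N$ is accessible if and only if $P$ is discrete.
\item[(b)] The networks are equivalent if and only if $y^0=y'^0$ and $Cv=C'v'$ for every color $(v,v')$ in the stable coloring of their disjoint union.
\item[(c)] If $\N$ is reduced and $\N'$ is equivalent to it, then $n'\geq n$. If also $n'=n$, there is a signed permutation matrix $T$ with
\begin{equation}
\label{iso}
A'T=TA,\qquad B'=TB,\qquad C'T=C,\qquad D'T=TD,\qquad c'=Tc .
\end{equation}
If $\N$ is at rest and is not reduced, it is equivalent to a reduced network at rest with fewer neurons.
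\end{enumerate}
For networks at rest, the conditions in (a) and (b) can be tested, and the smaller network in (c) can be computed, in polynomial time.
\end{theorem}

When both networks start at the origin, the last identity in \eqref{iso} also gives $b'=Tb$.

We first isolate the property of RNNs on which the proof rests. For any system, any $x\in\R^n$ and any subspace $V\subseteq\R^n$, put
\[S(x,V)=\spn\{f(x+w,u)-f(x,0)\mid w\in V,\ u\in\R^m\}.\]
The system is \emph{tame} if, for every $V$, the map $x\mapsto S(x,V)$ takes finitely many values. Define
\begin{equation}
\label{iteration}
W_0=\{0\},\qquad W_{k+1}=\sum_{t\in\R}S(x^0(t),W_k).
\end{equation}
Since $S$ is monotone in $V$, this sequence increases, and it stabilizes at $W=W_n$. By induction, $W$ is the smallest subspace such that
\begin{equation}
\label{closed}
S(x^0(t),W)\subseteq W\qquad\text{for all }t\in\R .
\end{equation}

\begin{lemma}
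\label{flat}
For a tame system and any $t>0$, the set $R_t$ lies in $x^0(t)+W$ and has non-empty interior there.
\end{lemma}

\begin{lemma}
\label{colors}
A network with an admissible activation function is tame, and $W=\spn P$.
\end{lemma}

Together, the two lemmas give (a). Before proving them, we derive the rest of the theorem from (a).

\paragraph{Equivalence.}
Let $\widehat P$ be the stable coloring of the disjoint union. Its output at time $t$ is
\[y^0(t)-y'^0(t)+Cw-C'w',\]
where $(w,w')\in\spn\widehat P$ is the deviation of its state from the free trajectory. Hence the conditions in (b) are sufficient. Conversely, if the networks are equivalent, the zero input gives $y^0=y'^0$. The linear map $(w,w')\mapsto Cw-C'w'$ then vanishes on a non-empty open subset of $\spn\widehat P$, and so on all of it. This proves (b).

\paragraph{Uniqueness.}
Let $\N$ be reduced and equivalent to $\N'$. The reachable sets of the union project onto those of $\N$, which have non-empty interior. Hence $\spn\widehat P$ projects onto $\R^n$. As colors have disjoint supports, $\widehat P$ consists of vectors $(\be_1,\tau_1),\dots,(\be_n,\tau_n)$ and possibly some vectors $(0,v')$. By (b), we have $C\be_i=C'\tau_i$. Stability of $\widehat P$ says that, whenever the $i'$th entry of $\tau_i$ is $\varepsilon\ne0$,
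\begin{equation}
\label{match}
A'_{i'}\tau_j=\varepsilon A_{ij}\ \text{ for all }j,\qquad B'_{i'}=\varepsilon B_i,\qquad c'_{i'}=\varepsilon c_i,\qquad d'_{i'}=d_i .
\end{equation}
If $C\be_i\neq0$, then $\tau_i\ne0$. If $\tau_i\neq0$ and $A_{ij}\neq0$, then $\tau_j\neq0$ by \eqref{match}. Since all neurons of $\N$ are visible, all the $\tau_i$ are non-zero. Their supports are disjoint, so $n'\geq n$. If $n'=n$, they are the columns of a signed permutation matrix $T$, and \eqref{iso} follows from \eqref{match} and $C\be_i=C'\tau_i$.

\paragraph{Minimization.}
Let $\N$ be at rest. Choose a representative $r(v)$ in the support of each $v\in P$, and normalize $v_{r(v)}=1$. By (a), every trajectory satisfies
\[x=\xi+\sum_{v\in P}(x_{r(v)}-\xi_{r(v)})\,v .\]
Substitute this into the output and into the equations of the representatives. We obtain an equivalent network at rest with one neuron for each $v\in P$. This neuron keeps the leak, the input weights and the free preactivation of $r(v)$. It has output weight $Cv$, and receives weight $A_{r(v)}\tilde v$ from the neuron of $\tilde v\in P$. The new network is accessible, because the projection to the representatives maps $\xi+\spn P$ bijectively onto $\R^{|P|}$.

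Next, delete the neurons of the new network that are not visible. They occur neither in the output nor in the equations of visible neurons. The result is again equivalent, at rest and accessible, and all its neurons are visible. By (a), it is reduced. If $\N$ was not reduced, one of the two steps removed a neuron. This proves (c).

Both steps preserve the conditions $D=0$, $b=0$, $\kappa=0$, $\xi=0$ taken together, so the characterization of minimality also holds within the classical model. For the running time, note that the algorithms use at most $n$ rounds of refinement on a network with $n$ neurons, and a graph search. They only compare the given parameters and signed sums of weights.

\medskip

We now prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{flat}]
Add a clock to the state, and consider the vector fields $X_u(t,x)=(1,f(x,u))$ on $\R\times\R^n$, for $u\in\R^m$. Let $M$ be the orbit of $(0,\xi)$. It contains $(t,x^0(t))$ for all $t\in\R$. We compare $M$ with the embedded submanifold
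\[L=\{(t,x^0(t)+w)\mid t\in\R,\ w\in W\}.\]
Along the flow of $X_u$, the deviation $w=x-x^0(t)$ satisfies
\[\dot w=f(x^0(t)+w,u)-f(x^0(t),0).\]
By \eqref{closed}, this restricts to a differential equation on $W$. By uniqueness of solutions, $L$ is invariant under the flow, in both directions of time. Hence $M\subseteq L$ and $R_t\subseteq x^0(t)+W$.

For the converse, we show by induction on $k$ that
\begin{equation}
\label{invariant}
\{0\}\times W_k\subseteq T_zM\qquad\text{for all }z\in M .
\end{equation}
This is trivial for $k=0$. Assume it for $k$, and fix $w\in W_k$ and $u\in\R^m$. The constant vector field $(0,w)$ is tangent to $M$, and Lie brackets of vector fields tangent to $M$ are tangent to $M$. Bracketing $X_u$ repeatedly with $(0,w)$ shows that the fields $(0,\partial_w^jf(x,u))$ are tangent to $M$ for all $j\ge1$, where $\partial_w$ is the derivative in $x$ along $w$. So is $X_u-X_0$. Therefore, if $z=(t,x)\in M$ and a linear form $\lambda$ vanishes on $T_zM$, the analytic function
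\[\gamma\mapsto\lambda\bigl(0,\ f(x+\gamma w,u)-f(x,0)\bigr)\]
vanishes at $\gamma=0$ together with all its derivatives. It is thus zero at $\gamma=1$. We conclude that
\begin{equation}
\label{pointwise}
\{0\}\times S(x,W_k)\subseteq T_zM\qquad\text{for all }z=(t,x)\in M .
\end{equation}

We now remove the dependence on the point. By tameness, $S(x,W_k)$ takes finitely many values $S_1,\dots,S_r$. Let
\[Z_j=\{(t,x)\in M\mid S(x,W_k)\subseteq S_j\}.\]
This is the common zero set of the analytic functions $\mu(f(x+w,u)-f(x,0))$ on $M$, where $w\in W_k$, $u\in\R^m$, and $\mu$ is a linear form vanishing on $S_j$. Since $M$ is connected, each $Z_j$ is either all of $M$ or nowhere dense. Call a point of $M$ \emph{generic} if it lies in none of the nowhere dense $Z_j$. Generic points are dense in $M$.

Let $z=(t,x)$ be generic, with $S(x,W_k)=S_j$. Then $z\in Z_j$, so $Z_j=M$. In particular, $S_j$ contains $S(x^0(s),W_k)$ for all $s\in\R$, and hence contains $W_{k+1}$. By \eqref{pointwise}, we get $\{0\}\times W_{k+1}\subseteq T_zM$. Tangent spaces vary continuously on $M$, so this inclusion extends from generic points to all points. The induction is complete.

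By \eqref{invariant}, each $T_zM$ contains $\{0\}\times W$. It also contains $X_0(z)$, whose first coordinate is $1$. Hence $\dim M=\dim L$, and the immersion $M\to L$ is an open map. Fix $t>0$. By Theorem~\ref{orbit}, the set $\{(s,x)\mid 0\le s\le t,\ x\in R_s\}$ contains a non-empty open subset of $L$. So, for some $s\le t$, the set $R_s$ has non-empty interior in $x^0(s)+W$. Applying the zero input for time $t-s$ maps $x^0(s)+W$ diffeomorphically onto $x^0(t)+W$, and maps $R_s$ into $R_t$. The lemma follows.
\end{proof}

For Lemma~\ref{colors}, we need the independence property in several variables.

\begin{lemma}
\label{ind}
Let $\sigma$ be admissible. Let $\ell_1,\dots,\ell_r$ be non-constant affine functions on a finite-dimensional real vector space, with $\ell_i\neq\pm\ell_j$ for $i\neq j$. If $\sum_i\lambda_i\sigma(\ell_i)$ is an affine function, then all $\lambda_i$ are zero.
\end{lemma}

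\begin{proof}[Proof of Lemma~\ref{colors}]
Fix $x$ and $V$, and consider the functions
\[\ell_i(w,u)=A_i(x+w)+B_iu+b_i\qquad\text{on }V\times\R^m .\]
Let $Q(x,V)$ be the signed coloring in which $i$ is silent if $\ell_i$ is constant, and the other neurons are grouped by the relation $\ell_i=\pm\ell_j$, with the corresponding signs. Put $\Delta_i=\sigma(\ell_i)-\sigma(\ell_i(0,0))$. This is zero for silent neurons. Since $\sigma-\sigma(0)$ is odd, the function $\Delta_v=v_i\Delta_i$ is the same for all $i$ in the support of a color $v$. Thus
\[f(x+w,u)-f(x,0)=-Dw+\sum_{v\in Q(x,V)}\Delta_v(w,u)\,v .\]
By Lemma~\ref{ind}, a linear form annihilates this expression for all $w,u$ if and only if it annihilates every $v\in Q(x,V)$ and the subspace $DV$. Therefore
\begin{equation}
\label{span}
S(x,V)=DV+\spn Q(x,V).
\end{equation}
There are finitely many signed colorings, so the network is tame.

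Take $V=\spn P$. The leak is constant on each color, so $DV\subseteq V$. By stability of $P$, every color of $Q(x^0(t),V)$ is a signed sum of colors of $P$. Hence $V$ satisfies \eqref{closed}, and $W\subseteq\spn P$.

For the other inclusion, choose $t$ at which none of the non-zero functions among the $c_i\pm c_j$ vanishes. All but countably many $t$ will do. For this $t$, the coloring $P_{k+1}$ is obtained from $Q(x^0(t),\spn P_k)$ by splitting each color according to the values $d_i$. Suppose that $\spn P_k\subseteq W$. By \eqref{closed} and \eqref{span}, the colors of $Q(x^0(t),\spn P_k)$ lie in $W$, and $DW\subseteq W$. The coordinate projections onto the eigenspaces of $D$ are polynomials in $D$, so they preserve $W$. Hence $P_{k+1}\subseteq W$. By induction, $\spn P\subseteq W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ind}]
Choose a point $z$ at which none of the functions $\ell_i-\ell_i(0)$ and $\ell_i\pm\ell_j$, $i\neq j$, vanishes. Then the functions $\gamma\mapsto\ell_i(\gamma z)$ are non-constant and pairwise distinct up to sign. Using $\sigma(-s)=2\sigma(0)-\sigma(s)$, we may assume that their slopes are positive. The function $\sum_i\lambda_i\sigma(\ell_i(\gamma z))$ is affine and bounded, hence constant. The independence property gives $\lambda_i=0$ for all $i$.
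\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Local controllability.}
A system at rest is \emph{small-time locally controllable} if $\xi$ is an interior point of $R_t$ for every $t>0$.

\begin{corollary}
\label{stlc}
Let $\sigma$ be admissible and odd. The network $\dot x=-Dx+\sigma(Ax+Bu)$, $x(0)=0$, is small-time locally controllable if and only if its stable coloring is discrete.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm_main2}(a). For sufficiency, we use Brunovsk\'y's theorem~\cite{bru} (see also~\cite{sus87}). It concerns a family of analytic vector fields that contains $x\mapsto-X(-x)$ together with each $X$, and whose Lie algebra has full rank at $0$. It states that, for each $t>0$, a neighborhood of $0$ is reachable from $0$ in time at most $t$.

Here, the symmetry holds because $f(-x,-u)=-f(x,u)$. If the coloring is discrete, the network is accessible, so the orbit of $0$ has dimension $n$, and the rank condition holds by Theorem~\ref{orbit}. Finally, a state reachable in time at most $t$ belongs to $R_t$, as we can first wait at $0$.
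\end{proof}

\paragraph{Networks on graphs.}
To a connected simple graph with a root $r$, we associate the network
\[\dot x_i=-x_i+\tanh\Bigl(\mathbb{I}\{i=r\}\,u+\sum_{j\text{ adjacent to }i}x_j\Bigr),\qquad y=x_r,\qquad x(0)=0 .\]
We run the ordinary WL algorithm with one label for the root and another for the remaining vertices.

\begin{corollary}
This network is small-time locally controllable if and only if the WL algorithm separates all vertices. The networks of two rooted connected graphs are equivalent if and only if the WL test does not distinguish the graphs.
\end{corollary}
\begin{proof}
Recall that a partition is \emph{equitable} if the number $a_{KL}$ of neighbors in a cell $L$ is the same for all vertices of a cell $K$. The WL algorithm finds the coarsest equitable partition that respects the labels.

Consider one graph, or the disjoint union of two. All weights are non-negative, so all signs can be taken positive. In $P$, roots are not silent, and neither are neighbors of non-silent vertices. Hence $P$ is a partition of all vertices, and by stability it is equitable and respects the labels. If $\Pi$ is any such partition, then, by induction, the drives in every round are constant on its cells. So the colors of $P$ are unions of cells of $\Pi$, and $P$ is the WL partition. The first claim now follows from Corollary~\ref{stlc}.

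By Theorem~\ref{thm_main2}(b), two networks are equivalent exactly when their roots have the same color. This holds if the WL test does not distinguish the graphs. Conversely, suppose it holds. The color of the roots occurs once in each graph, and inside each graph the sizes of the colors satisfy $|K|a_{KL}=|L|a_{LK}$. By connectivity, every color occurs equally often in both.
\end{proof}

For instance, take the path $1,2,3,4,5$ with root $2$. Its coloring is discrete, so the network is small-time locally controllable. With $\tanh$ replaced by the identity, it is not even accessible: every trajectory satisfies $x_1-x_3+x_5=0$.

\paragraph{Non-polynomial analytic functions are not enough.}
For the result of~\cite{amir,bkr}, any non-polynomial analytic activation function works. This is not so here. Consider
\[\dot x_1=\sin(u+2x_1),\qquad\dot x_2=\sin(u-2x_2),\qquad\dot x_3=\sin(u+x_1-x_2),\qquad x(0)=0 .\]
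The drives in the second round are $(1,2)$, $(1,-2)$ and $(1,0)$, so the coloring is discrete. However, $s=x_1+x_2$ solves $\dot s=2\dot x_3\cos s$, $s(0)=0$, and so does $\arctan(\sinh2x_3)$. All reachable states therefore lie on the curved surface $x_1+x_2=\arctan(\sinh2x_3)$.

\paragraph{Networks that are not at rest.}
For every $\beta>0$, the one-neuron network $\dot x=\tanh\beta$, $y=x/\tanh\beta$, $x(0)=0$, has output $y(t)=t$. These networks are minimal and equivalent. None is reduced, and no two are related by a sign change. Thus, without the rest assumption, minimal networks need be neither reduced nor unique.

\section{Deep neural ODEs}\label{sec:deep}

A \emph{neural ODE} is a system with
\[f(x,u)=Fx+Hu+Gh(x,u)+\theta,\qquad h_i=\sigma(p_i),\]
where each preactivation $p_i$ is an affine function of $x$, $u$ and $h_1,\dots,h_{i-1}$. We work in either of two classes:
\begin{itemize}
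\item \emph{shallow} systems, where $\sigma$ is a fixed admissible function and the $p_i$ depend only on $x$ and $u$;
\item \emph{deep} systems, where $\sigma=\tanh$ and any depth and any skip connections are allowed.
\end{itemize}
The first class includes Hopfield networks and low-rank RNNs. The second includes deep logistic networks, since the logistic function is an affine rescaling of $\tanh$. Both are closed under disjoint unions. In this section, minimality refers to the dimension $n$ of the state.

Call a subspace $U\subseteq\ker C$ \emph{hidden} if $\partial_vf(x,u)\in U$ for all $v\in U$ and all $x,u$. A neural ODE is \emph{canonical} if the subspace $W$ defined by \eqref{iteration} is $\R^n$ and the only hidden subspace is $\{0\}$. In algorithmic statements, a system at rest is given by its weights, by $y^0$, and by the numbers $c_i=p_i(\xi,0)$, all rational.

\begin{theorem}
\label{thm_deep}
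The following holds in each of the two classes.
\begin{enumerate}
\item[(a)] For every $t>0$, the set $R_t$ lies in $x^0(t)+W$ and has non-empty interior there.
\item[(b)] Two systems are equivalent if and only if $y^0=y'^0$ and $Cw=C'w'$ for all $(w,w')$ in the subspace $\widehat W$ that \eqref{iteration} assigns to their disjoint union.
\item[(c)] A canonical system is minimal, and every equivalent system of the same dimension is obtained from it by an invertible affine change of state. A system at rest is minimal if and only if it is canonical.
\item[(d)] For systems at rest, accessibility and equivalence can be decided, and a minimal equivalent system can be computed, in polynomial time.
\end{enumerate}
\end{theorem}

For deep systems, the following takes the place of Lemma~\ref{ind}; compare~\cite{vb}.

\begin{lemma}
\label{deep_ind}
Let $h_i=\tanh p_i$ be finitely many functions on a finite-dimensional real vector space, where $p_i$ is an affine function of the coordinates and of $h_1,\dots,h_{i-1}$. Suppose that the functions $p_i$, $i\in I$, are non-constant and pairwise distinct up to sign. If $\sum_{i\in I}\lambda_ih_i$ is affine, then all $\lambda_i$ are zero.
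\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_deep}]
\emph{Parts (a) and (b).} Define the signed coloring $Q(x,V)$ of the neurons as before, now from the functions $(w,u)\mapsto p_i(x+w,u)$ on $V\times\R^m$. Then
\[f(x+w,u)-f(x,0)=Fw+Hu+\sum_{v\in Q(x,V)}\Delta_v(w,u)\,Gv .\]
Applying a linear form and using Lemma~\ref{ind} or Lemma~\ref{deep_ind}, we get
\begin{equation}
\label{kalman}
S(x,V)=FV+\im H+\spn\{Gv\mid v\in Q(x,V)\}.
\end{equation}
Hence the system is tame, and Lemma~\ref{flat} gives (a). Part (b) follows from (a) exactly as in Section~\ref{sec:proof}. Note that, for $G=0$, formulas \eqref{iteration} and \eqref{kalman} give Kalman's rank condition.

\smallskip
\emph{Part (c).} Consider a canonical system and an equivalent system of dimension $n'$. By (a), $\widehat W$ projects onto $\R^n$. By \eqref{closed}, for all $t$, $u$ and $(w,w')\in\widehat W$,
\begin{equation}
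\label{union}
\bigl(f(x^0(t)+w,u)-\dot x^0(t),\ f'(x'^0(t)+w',u)-\dot x'^0(t)\bigr)\in\widehat W .
\end{equation}
Let $U=\{v\mid(v,0)\in\widehat W\}$. By (b), $U\subseteq\ker C$. For $v\in U$, differentiating \eqref{union} along $(v,0)$ gives $\partial_vf(x^0(t)+w,u)\in U$. Since $w$ ranges over $\R^n$, the subspace $U$ is hidden, and so $U=\{0\}$. Thus $\widehat W$ projects injectively into $\R^{n'}$, and $n\le\dim\widehat W\le n'$.

Suppose that $n'=n$. Then $\widehat W=\{(w,Tw)\mid w\in\R^n\}$ for an invertible $T$, and $C'T=C$. Put $\delta(t)=T^{-1}x'^0(t)-x^0(t)$. Now \eqref{union} says that
\begin{equation}
\label{shift}
T^{-1}f'(Tx,u)=f(x-\delta(t),u)+\dot\delta(t)\qquad\text{for all }x,u,t .
\end{equation}
Differentiating in $t$ shows that $\partial_{\dot\delta(t)}f$ is identically equal to $\ddot\delta(t)$. This vector lies in the span $U'$ of the values of $\dot\delta$. Also, $y^0=y'^0$ gives $C\delta(t)=\kappa-\kappa'$, so $U'\subseteq\ker C$. Hence $U'$ is hidden, and $\delta$ is constant. The affine map $\Phi(x)=T(x+\delta)$ then satisfies
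\[\Phi(\xi)=\xi',\qquad f'(\Phi(x),u)=Tf(x,u),\qquad C'\Phi(x)+\kappa'=Cx+\kappa,\]
the middle identity being \eqref{shift}. This is the required change of state.

Now take any system at rest. Restrict it to the invariant affine subspace $\xi+W$. This gives an equivalent accessible system of the same class. Sums of hidden subspaces are hidden, so the restricted system has a largest hidden subspace $U$. Let $\pi$ be the quotient map by $U$, and let $\iota$ be a linear right inverse of $\pi$. Since $U$ is hidden, $\pi f(x,u)$ and $Cx$ depend on $x$ only through $z=\pi x$. Hence $\dot z=\pi f(\iota z,u)$, $y=C\iota z+\kappa$ is an equivalent system at rest, again of the same class. It is accessible because $\pi$ is an open map. The preimage of any of its hidden subspaces is hidden, and so equals $U$. Thus it is canonical. If the original system was not canonical, the dimension has dropped.

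\smallskip
\emph{Part (d).} We first compute $Q(\xi,V)$ for a given $V$. Process the neurons in order, keeping one representative of each color found so far. By the independence lemmas, the coordinates on $V\times\R^m$ and the functions $h_j-\sigma(c_j)$ of the representatives are linearly independent. For any other earlier neuron, $h_j-\sigma(c_j)$ is zero or equals one of these functions up to sign. Substituting, we get the unique expansion of $p_i-c_i$ in this independent family. The expansion and the number $c_i$ tell us whether $p_i$ is constant or equals an earlier $\pm p_j$.

We can now iterate \eqref{kalman}. Each $W_k$ is spanned by vectors $F^jg$, where $j\le n$ and $g$ is a column of $H$ or a signed sum of columns of $G$. These have polynomial bit size. So $W$ is computed in polynomial time, which decides accessibility and equivalence.

It remains to compute the largest hidden subspace. Using $Q(\xi,\R^n)$, remove constant and repeated neurons, so that the $p_i$ are non-constant and pairwise distinct up to sign. Let $\psi$ be an affine combination of $x$, $u$ and the $h_i$, with coefficient row $a$ on $x$. We claim that
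\begin{equation}
\label{recursion}
\partial_v\psi\equiv0\iff av=0\text{ and }\partial_vp_i\equiv0\text{ for every $h_i$ occurring in }\psi .
\end{equation}
The implication from right to left is clear. For the other one, note that an identity $p_i(x+\gamma v,u)\equiv\pm p_j(x,u)$ holds either for all $\gamma$ or for countably many. In the first case, setting $\gamma=0$ shows that $i=j$ and the sign is $+$, so $\partial_vp_i\equiv0$. Hence we can choose $\gamma\ne0$ such that the functions $p_i(x+\gamma v,u)$ and $p_i(x,u)$, over all $i$ with $\partial_vp_i\not\equiv0$, are pairwise distinct up to sign. Apply Lemma~\ref{ind} or Lemma~\ref{deep_ind} to the original and shifted neurons, and to the identity $\psi(x+\gamma v,u)-\psi(x,u)\equiv0$. We find that none of these $h_i$ occurs in $\psi$. The identity then reads $\gamma\,av=0$, which proves \eqref{recursion}.

The largest hidden subspace is the limit of the decreasing sequence
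\[U_0=\ker C,\qquad U_{k+1}=\{v\in U_k\mid\partial_v(\lambda f)\equiv0\text{ for every linear form $\lambda$ vanishing on }U_k\}.\]
It suffices to take $\lambda$ in a basis. By recursive use of \eqref{recursion}, each condition becomes a list of linear equations on $v$. Their rows have the form $aF^j$, where $j\le n$ and $a$ is a row of $C$ or the row of weights of a neuron on $x$. So this computation also takes polynomial time, and so does the construction in part (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{deep_ind}]
We use the theorem of Ax~\cite{ax}: if power series $q_1,\dots,q_r\in\gamma\,\mathbb{C}[[\gamma]]$ are linearly independent over $\mathbb{Q}$, then the field $\mathbb{C}(\gamma,q_1,\dots,q_r,e^{q_1},\dots,e^{q_r})$ has transcendence degree at least $r$ over $\mathbb{C}(\gamma)$.

As in Lemma~\ref{ind}, choose a point $z$ at which none of the non-zero analytic functions $p_i-p_i(0)$ and $p_i\pm p_j$ vanishes, and restrict to the line $\{\gamma z\}$. We may thus assume that there is only one variable $\gamma$. The additive group generated by all the functions $p_i-p_i(0)$, including those with $i\notin I$, is finitely generated and torsion-free. Let $q_1,\dots,q_r$ be a basis of it. These functions vanish at $0$ and are linearly independent over $\mathbb{Q}$. We have $p_i=\ell_i(q_1,\dots,q_r)$ for affine functions
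\[\ell_i(s)=p_i(0)+\sum_jn_{ij}s_j,\qquad n_{ij}\in\mathbb{Z}.\]
Hence each $h_i=(e^{2p_i}-1)/(e^{2p_i}+1)$ is a rational function of $e^{q_1},\dots,e^{q_r}$. In turn, each $q_j$ is an affine combination of $\gamma$ and the $h_i$. So the field in Ax's theorem is generated over $\mathbb{C}(\gamma)$ by $e^{q_1},\dots,e^{q_r}$ alone, and these are algebraically independent.

If $\sum_{i\in I}\lambda_ih_i$ is affine, it is constant, being bounded. This is a rational identity in the $e^{q_j}$. By algebraic independence, it remains true when they are replaced by $e^{s_j}$, for arbitrary real $s_j$. Thus $\sum_{i\in I}\lambda_i\tanh\ell_i(s)$ is constant on $\R^r$. The $\ell_i$, $i\in I$, are non-constant and pairwise distinct up to sign, because the $p_i$ are. Lemma~\ref{ind} finishes the proof.
\end{proof}

\section{Conclusion and future work}

We have shown that a sigmoidal RNN at rest can be minimized by three operations: removing silent neurons, merging neurons of the same color, and removing neurons with no path to the output. What is left is determined by the input-output behavior, even when only one neuron is stimulated and only one is observed. For deep tanh neural ODEs at rest, the behavior determines the state of a minimal model up to an affine map.

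Several questions remain open. Away from rest, our criteria for accessibility and equivalence are exact, but they involve identities along the free trajectory, for which we give no algorithm. We also do not classify the minimal networks that are neither at rest nor accessible. Our proofs use a continuum of input values, and so they do not cover a prescribed finite input set, which is the working assumption of~\cite{dp,gdhp}. Finally, a discrete coloring is necessary for the complete controllability studied in~\cite{ss,sq}, and Corollary~\ref{stlc} shows that it suffices locally at the origin. What else is needed to steer every state to every other?

\end{document}
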